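\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf HS-Jacobian based backpropagation can fail at every machine-representable parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A projection layer enforces linear constraints inside a neural network. Yang, Gu and Yuan backpropagate through such a layer with the active-set element of the HS-Jacobian and prove that, under standard assumptions, the cluster points of Adam are critical in the sense of conservative fields. This backpropagation returns the true gradient at almost every real parameter, but parameters are stored with finitely many bits. For every $k$, we construct a polytope with $6k+6$ inequalities that satisfies the linear independence constraint qualification (LICQ), and three samples for the network that adds a trainable bias and projects onto it. The training loss is affine and nonconstant on a box containing all $k$-bit parameter vectors. Yet backpropagation, in exact arithmetic, returns zero at every one of these vectors, so Adam started there with zero momentum never moves. ReLU networks with trainable biases need $\Omega(2^k)$ units for such a failure on three samples. We prove that both the number of our inequalities and the sum of the absolute values of their integer coefficients are optimal up to constant factors. Finally, we show that the same backpropagation always returns a Clarke subgradient when there is one sample and each projection has its own trainable bias. In contrast, approximating a Clarke subgradient for a batch is P-hard, even when the forward pass is given and its outputs satisfy the LICQ.
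\end{abstract}

\section{Introduction}

Portfolio weights, matching scores and the mixing matrices of hyper-connections are examples of network outputs that have to lie in a nonempty polyhedral set \cite{wang2023,xie2025}
\begin{equation}
\label{eq:P}
    \cP:=\{y\in\R^n ~|~ Ay\le a,\ By=b\},
\end{equation}
where $A$ has $m$ rows and $B$ has full row rank. A projection layer achieves this by replacing a vector $x$ with its Euclidean projection $\Pi_{\cP}(x)$. Since $\Pi_{\cP}$ is nonsmooth, backpropagation needs a substitute for its derivative. Yang, Gu and Yuan \cite{yang2026} use the orthogonal projector onto the null space of the active constraints, which belongs to the HS-Jacobian \cite{han1997,li2020}. They prove that the HS-Jacobian is conservative and that it equals the B-subdifferential under the linear independence constraint qualification (LICQ). Under assumptions that include bounded iterates and suitable step sizes, they also prove that the cluster points of Adam are $\cD_\varphi$-critical. Here $\cD_\varphi$ is a conservative field for the training loss $\varphi$, and it may be larger than the Clarke subdifferential. We ask how far this conclusion can be strengthened to Clarke criticality.

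One line of work suggests that little is lost. A conservative field equals the gradient almost everywhere \cite{bolte2021}, and with randomly chosen initial points and step sizes, stochastic gradient descent and Adam approach Clarke critical points \cite{bianchi2022,xiao2024}. However, these arguments discard a set of Lebesgue measure zero, and the set of all machine-representable parameters is such a set. Its effect on automatic differentiation (AD) has also been observed numerically \cite{boustany2024}.

A second line of work treats a finite set $\M$ of machine numbers directly. The closest paper to ours is that of Lee, Park and Aiken \cite{lee2023}. They note that $|\M|$ shifted copies of $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$, an example from \cite{kakade2018}, make AD incorrect on all of $\M$. Networks with frozen weights and biases can even create exponentially many kinks with few units \cite{telgarsky2016}. Lee, Park and Aiken show that trainable biases remove the problem for pointwise activations. The fraction of bad parameters is then at most the total number of kinks of the activations divided by $|\M|$, and for one sample AD with the usual one-sided derivatives always returns a Clarke subgradient. Park, Chun and Lee \cite{park2024} give sufficient conditions that cover batches and max-pooling. These results do not apply to general projection layers. As for the cost of Clarke subgradients, finding \emph{two} of them for a ReLU program is NP-hard \cite{bolte2023}, whereas training needs only one.

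In this paper, we show that trainable biases and the LICQ do not protect a projection layer. A single layer with $O(\log|\M|)$ constraints can make backpropagation vanish at every parameter of a fixed-point format $\M$, while the loss is affine with a nonzero gradient. As in \cite{lee2023}, only the parameters are restricted to $\M$, and the network is evaluated exactly.

Our contributions are the following.
\begin{enumerate}
    \item For every $k$, we construct a polytope with $6k+6$ inequalities and a three-sample problem, with a bias as the trainable parameter, in which every $k$-bit parameter vector is $\cD_\varphi$-critical and none is Clarke critical (Theorem~\ref{thm:main}). For a fully connected layer, the same holds for all but a fraction $2^{-k}$ of the parameters (Theorem~\ref{thm:dense}).
    \item For networks of any depth in which each projection has its own trainable bias, we bound the fraction of parameters at which backpropagation is not the gradient (Theorem~\ref{thm:density}). The bounds show that our first example is optimal, up to constant factors, in the number of inequalities and in the total size of their integer coefficients.
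    \item For the same networks, backpropagation returns a Clarke subgradient whenever there is one sample, with no constraint qualification (Theorem~\ref{thm:one}). For two samples, computing one Clarke subgradient from a given forward pass is P-hard. For larger batches, this remains true up to a constant error and under the LICQ (Theorem~\ref{thm:hard}).
\end{enumerate}

We begin with the setting and the case of one sample. We then present the examples, the matching bounds and the hardness result, and close with a discussion. The detailed proofs are in the appendices.

\section{The HS-Jacobian based backpropagation}

In this section, we fix the class of networks and the backward rule, and we settle the case of one sample.

\subsection{The definition of the backward rule}

Let $A_i$ denote the $i$th row of $A$. For $x\in\R^n$, define
\begin{equation}
\label{eq:J}
\begin{aligned}
    I(x)&:=\{i ~|~ A_i\Pi_{\cP}(x)=a_i\},\\
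    J(x)&:=\text{the orthogonal projector onto } \ker A_{I(x)}\cap\ker B.
\end{aligned}
\end{equation}
We write $J_{\cP}(x)$ when the set has to be specified. This matrix is an element of the HS-Jacobian \cite{li2020}, and it is the element used for training in \cite{yang2026}. It vanishes exactly when $\Pi_{\cP}(x)$ is a vertex of $\cP$. The LICQ holds at $y\in\cP$ if the rows of $B$ and the rows of $A$ active at $y$ are linearly independent.

We consider networks of the form
\begin{equation}
\label{eq:net}
    y_0=\xi,\qquad x_j=T_j(y_0,\dots,y_{j-1};w)+\beta_j,\qquad y_j=\Pi_{\cP_j}(x_j),\qquad j=1,\dots,L,
\end{equation}
with parameters $\theta=(w,\beta_1,\dots,\beta_L)\in\R^p$. The maps $T_j$ are continuously differentiable and the sets $\cP_j$ are as in \eqref{eq:P}. Thus each input coordinate of each projection has its own trainable bias. A ReLU layer is the case where $\cP_j$ is the nonnegative orthant. Given samples $(\xi^{(t)},r^{(t)})$, $t=1,\dots,N$, and a loss $\ell$ that is continuously differentiable in its second argument, let
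\[
    \varphi_t(\theta):=\ell\big(r^{(t)},y_L^{(t)}\big),\qquad \varphi:=\frac1N\sum_{t=1}^N\varphi_t .
\]
Let $g_t(\theta)$ be the result of applying the chain rule to $\varphi_t$ with \eqref{eq:J} in place of the derivative of each projection, and let $g:=\frac1N\sum_t g_t$. We write $\partial_B$ for the B-subdifferential, the set of limits of nearby derivatives, and $\partial_C=\mathrm{conv}\,\partial_B$ for the Clarke subdifferential.

Only two features of the framework of \cite{yang2026} are needed. First, $g(\theta)\in\cD_\varphi(\theta)$, so every zero of $g$ is $\cD_\varphi$-critical. Second, the step of Adam is a diagonal rescaling of the momentum, which is a linear combination of the initial momentum and the sampled vectors $g_t$. Hence Adam with zero initial momentum stays at its initial point if all $g_t$ vanish there.

\subsection{The correctness of backpropagation for one sample}

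The next theorem shows that an error can only come from the interaction of different samples. Its first assertion is implicit in the theory of the normal manifold \cite{robinson1992,facchinei2003}, and its second assertion is the analogue for projection layers of a theorem in \cite{lee2023}. A short proof is given in section~\ref{app:one}.

\begin{theorem}
\label{thm:one}
For every nonempty $\cP$ and every $x$, we have $J(x)\in\partial_B\Pi_{\cP}(x)$. For every network \eqref{eq:net} with $N=1$, we have $g(\theta)\in\partial_B\varphi(\theta)$ for all $\theta\in\R^p$.
\end{theorem}

\section{A projection layer with spurious critical points at all machine numbers}

In this section, we state our examples. The first one uses the simplest network of the form \eqref{eq:net}, a bias followed by a projection, together with a linear loss:
\begin{equation}
\label{eq:bias}
    \varphi(\theta)=\frac1N\sum_{t=1}^N\big\langle r^{(t)},\Pi_{\cP}(\xi^{(t)}+\theta)\big\rangle,
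    \qquad g_t(\theta)=J(\xi^{(t)}+\theta)\,r^{(t)} .
\end{equation}
Throughout, $\|A\|_1:=\sum_{i,j}|A_{ij}|$.

\subsection{The example with an affine loss}

\begin{theorem}
\label{thm:main}
Let $k\ge1$ and $n=3k+5$. There exist a polytope $\cP\subset\R^n$, three inputs $\xi^{(t)}$ and three unit vectors $r^{(t)}$ such that the loss \eqref{eq:bias} has the following properties.
\begin{enumerate}
    \item[(i)] The polytope is given by two equalities and $m=6k+6$ inequalities, and the LICQ holds at all of its points. The matrix $A$ is integral with $\|A\|_1=2^{k+2}+12k+8$. The entries of $a$, $B$, $b$ and the inputs are rational numbers with $O(k)$ bits.
    \item[(ii)] The loss $\varphi$ is affine on a neighborhood of $[0,2^k]^n$, with $\|\nabla\varphi\|=1/3$.
    \item[(iii)] $g_1(\theta)=g_2(\theta)=g_3(\theta)=0$ for every $\theta\in\{0,1,\dots,2^k-1\}^n$.
    \item[(iv)] If the third sample is removed, then every Clarke subgradient of the two-sample loss at every point of $[0,2^k]^n$ has norm at least $1/2$.
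\end{enumerate}
\end{theorem}

By (iii), (iv) and Theorem~\ref{thm:one}, two samples are necessary and sufficient for backpropagation to miss the Clarke subdifferential on the whole grid. The third sample makes the loss affine.

The proof is in section~\ref{app:main}. The polytope is a prism $F+[0,1]e$ whose base $F$ is a linear image of a Klee--Minty cube \cite{klee1972}. The component of a grid point orthogonal to $e$ selects one of the exponentially many vertices of $F$, and this vertex encodes the component of the same grid point \emph{along} $e$. We place each vertex at exactly the height that it encodes. The outputs of the samples are then vertices of $\cP$, although the constraints at the two ends of the prism exert no force on the first two. The kinks of the three sample losses cancel because the metric projection is a valuation \cite[Chapter 4]{schneider2014}.

The vertex selection rests on a known phenomenon: deformed cubes have planar shadows with exponentially many vertices, which can be placed on a parabola \cite{gartner2013,bach2025}. Such shadows were used in \cite{gartner2012} to obtain exponentially long solution paths of quadratic programs. Many kinks are not enough for our purpose. The kinks have to pass exactly through all points of the $n$-dimensional grid, whatever values the biases take in the auxiliary coordinates of the cube.

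\subsection{The consequence for the convergence of Adam}

\begin{corollary}
\label{cor:adam}
Let $\M$ be a nonempty subset of an arithmetic progression with $2^k$ terms. There is a loss \eqref{eq:bias} with three samples and a polytope with $6k+6$ inequalities, satisfying the LICQ, such that $\varphi$ is affine with $\|\nabla\varphi\|=1/3$ near $\mathrm{conv}(\M^n)$ and every $\theta\in\M^n$ is $\cD_\varphi$-critical. If Adam uses the rule \eqref{eq:J} and starts from any $\theta\in\M^n$ with zero momentum, then it stays at $\theta$ for all step sizes and all orders of the samples.
\end{corollary}

\begin{proof}
Write the progression as $\alpha+h\{0,\dots,2^k-1\}$ with $h>0$. In Theorem~\ref{thm:main}, replace $\cP$ by $h\cP$ and $\xi^{(t)}$ by $h\xi^{(t)}-\alpha\mathbf 1$. At the parameter $\alpha\mathbf 1+h\theta$, the new loss equals $h\varphi(\theta)$ and the active sets are unchanged.
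\end{proof}

The corollary covers floating-point formats. The finite IEEE half-precision numbers are multiples of $2^{-24}$ of absolute value below $2^{16}$, so $k=41$ and $252$ inequalities suffice. For single precision, $k=278$ and $1674$ inequalities suffice.

The example is semi-algebraic, its AD field is bounded, and the iterates are bounded. With admissible hyperparameters, the convergence theorem \cite[Theorem 3]{yang2026} therefore applies, and its conclusion is true. The corollary shows that this conclusion cannot be upgraded to Clarke criticality, even under the LICQ, for a loss that is smooth on the whole range of the format, with random step sizes and with any distribution of the initial parameter on $\M^n$.

\subsection{The example with a fully connected layer}

A similar failure occurs when the input passes through trainable weights. The proof is in section~\ref{app:dense}.

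\begin{theorem}
\label{thm:dense}
Let $k\ge1$ and $n'=6k+16$. There exist a polytope $\cP'\subset\R^{n'}$ with $12k+27$ inequalities, satisfying the LICQ at all of its points, and a unit vector $r$ with the following property. Let
\[
    \varphi(w,\beta)=\frac13\sum_{\xi\in\{-3\cdot2^k,\,0,\,3\cdot 2^k\}}\ip{r}{\Pi_{\cP'}(\xi w+\beta)},\qquad w,\beta\in\R^{n'}.
\]
If the entries of $w$ and $\beta$ are integers of absolute value less than $2^k$ and $w_{n'-1}\ne0$, then $g_1,g_2,g_3$ vanish at $(w,\beta)$, while every element of $\partial_C\varphi(w,\beta)$ has norm at least $1/3$.
\end{theorem}

\section{The optimality of the example}

In this section, we bound how often backpropagation can fail. We call $\theta$ \emph{bad} if $\varphi$ is not differentiable at $\theta$ or if $g(\theta)\ne\nabla\varphi(\theta)$.

\subsection{The density of bad parameters}

\begin{theorem}
\label{thm:density}
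Consider a network \eqref{eq:net} with $N$ samples and a nonempty finite set $\M\subset\R$. Let $A^{(j)}$ be the inequality matrix of $\cP_j$ and let $m_j$ be its number of rows. The fraction of bad points in $\M^p$ is at most
\[
    \frac{N}{|\M|}\sum_{j=1}^L\kappa_j,
\]
where each $\kappa_j$ may be taken to be
\begin{enumerate}
    \item[(a)] $m_j2^{m_j-1}$, in all cases;
    \item[(b)] $\|A^{(j)}\|_1$, if $A^{(j)}$ is integral and $\M$ is an arithmetic progression;
    \item[(c)] $m_j$, if each inequality of $\cP_j$ involves only one variable.
\end{enumerate}
\end{theorem}

The bounds do not depend on the equality constraints or the right-hand sides, and they need no constraint qualification. For ReLU layers, case (c) is the bound of \cite{lee2023}. The proof of (b) and (c), given in section~\ref{app:density}, adapts the threshold argument of the isolation lemma \cite{mulmuley1987}.

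Suppose that $|\M|=2^k$, that $N=3$, and that all of $\M^p$ is bad. If there is one projection layer, then (a) and, where it applies, (b) give
\[
    m\ge k-\log_2k-1,\qquad \|A\|_1\ge 2^k/3 .
\]
Theorem~\ref{thm:main} meets both bounds at once, within the factors $6+o(1)$ and $12+o(1)$. By (c), a ReLU network \eqref{eq:net} of any depth would need at least $2^k/3$ units.

\subsection{The bounds for three applications}

Table~\ref{tab:apps} evaluates Theorem~\ref{thm:density} for the constraints in the experiments of \cite{yang2026}. Their coefficients are small. So, if the projections have their own biases, the failure in Theorem~\ref{thm:main} cannot occur for these constraints once $|\M|$ exceeds $N\sum_j\kappa_j$ and $\M$ is of the stated type.

\begin{table}[ht]
    \centering
    \caption{Admissible values of $\kappa$ for one projection layer.}
    \label{tab:apps}
    \vspace{0.5em}
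    \begin{tabular}{lll}
    \toprule
    Constraints & $\kappa$ & Set $\M$ \\
    \midrule
    Portfolio of $n$ assets, preferred set $\mathcal C$ & $n+|\mathcal C|$ & arithmetic progression \\
    Partial matching of $d_1$ and $d_2$ nodes & $4d_1d_2$ & arithmetic progression \\
    Birkhoff polytope of order $c$ & $c^2$ & any finite set \\
    \bottomrule
    \end{tabular}
\end{table}

\section{The cost of a correct backward pass}

Once the forward pass is known, the rule \eqref{eq:J} needs only linear algebra. For the loss \eqref{eq:bias} with rational data, $g(\theta)$ can then be computed in NC, that is, in polylogarithmic parallel time with polynomially many processors \cite{borodin1982}. In this section, we show that no method of this cost returns a Clarke subgradient, unless $\mathrm{NC}=\mathrm P$.

A \emph{solved instance} consists of a loss \eqref{eq:bias} with a rational polytope, rational inputs and all $r^{(t)}$ equal to the first coordinate vector $e_1$, together with the exact outputs $\Pi_{\cP}(\xi^{(t)})$ and their Lagrange multipliers. We reduce from the feasibility problem for integer systems $Mz\le h$ that include the bounds $0\le z\le\mathbf 1$. This problem is P-complete \cite[Problem A.4.1]{greenlaw1995}.

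\begin{theorem}
\label{thm:hard}
From such a system one can construct, in NC, solved instances of the following two kinds.
\begin{enumerate}
    \item[(i)] There are two samples. The first coordinate of every element of $\partial_C\varphi(0)$ is positive if the system is feasible, and zero otherwise.
    \item[(ii)] The number of samples is linear in the number of rows and columns of $M$, and the LICQ holds at every output $\Pi_{\cP}(\xi^{(t)})$. The first coordinate of every element of $\partial_C\varphi(0)$ is at least $0.4$ if the system is feasible, and at most $0.11$ otherwise.
\end{enumerate}
Hence it is P-hard under NC reductions to compute a Clarke subgradient for a solved instance with two samples. The same holds for computing a vector within distance $1/8$ of $\partial_C\varphi(0)$ for a solved instance, with any number of samples, whose outputs satisfy the LICQ.
\end{theorem}

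The proof is in section~\ref{app:hard}. In case (ii), the HS-Jacobian equals the B-subdifferential at every sample by \cite[Theorem 1]{yang2026}. The difficulty lies in choosing elements that are compatible across the samples.

\begin{remark}
For \eqref{eq:bias}, one more quadratic program per sample is enough. For small $\Delta$ we have $\Pi_{\cP}(x+\Delta)=\Pi_{\cP}(x)+\Pi_{\cK}(\Delta)$, where $\cK$ is the critical cone at $x$ \cite[Theorem 4.1.1]{facchinei2003}. Let $\cK_t$ be this cone at $\xi^{(t)}+\theta$. For almost every $\Delta$, the vector $\frac1N\sum_tJ_{\cK_t}(\Delta)r^{(t)}$ equals $\nabla\varphi(\theta+\varepsilon\Delta)$ for all small $\varepsilon>0$, so it lies in $\partial_B\varphi(\theta)$. This is the random direction method of \cite{kakade2018}.
\end{remark}

\section{Conclusion and discussion}

We have shown that the critical points produced by HS-Jacobian based backpropagation can include all machine-representable parameters of a loss that is affine and nonconstant on their range. With three samples and $k$-bit fixed-point parameters, this takes $\Theta(k)$ inequalities and integer coefficients of total size $\Theta(2^k)$. We have also shown that computing a Clarke subgradient from the forward pass is P-hard.

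Our polytopes depend on the precision and are badly conditioned, and their data need a constant factor more bits than the parameters. We have not modelled rounding errors inside the solver. Moreover, Theorem~\ref{thm:density}(b) uses equally spaced numbers. We do not know the corresponding sharp bound for general inequalities with small coefficients in floating-point formats.

\appendix

\section{Preliminaries}

\subsection{Standard facts}

For a nonempty closed convex set $C$, a point $y\in C$ equals $\Pi_C(x)$ if and only if $\ip{x-y}{y'-y}\le0$ for all $y'\in C$. The map $\Pi_C$ is nonexpansive and monotone. In particular, $\lambda\mapsto\ip{r}{\Pi_C(x+\lambda r)}$ is nondecreasing for every $r$.

For a locally Lipschitz $\varphi$ and any null set, $\partial_C\varphi(\theta)$ is the convex hull of the limits of gradients at points that tend to $\theta$ outside that set \cite[Theorem 2.5.1]{clarke1990}. So a non-strict linear inequality that holds for $\nabla\varphi$ almost everywhere near $\theta$ holds on $\partial_C\varphi(\theta)$.

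Suppose that $\ip{\zeta}{\cdot}$ attains its maximum over $\cP$ on the face $E$. Hoffman's bound \cite{hoffman1952} gives a constant $c_H>0$ such that every $y'\in\cP$ satisfies
\begin{equation}
\label{eq:hoffman}
    c_H\|\Pi_E(y')-y'\|\le\ip{\zeta}{\Pi_E(y')-y'} .
\end{equation}

\subsection{Regular points}

We call $x$ \emph{regular} for $\cP$ if $I(\cdot)$ is constant near $x$. The sets $S_i:=\{x ~|~ i\in I(x)\}$ are closed, and the irregular points are exactly the points on their boundaries.

\begin{lemma}
\label{lem:regular}
Near a regular point $x$, the map $\Pi_{\cP}$ is affine with derivative $J(x)$. The irregular points lie on at most $m2^{m-1}$ hyperplanes.
\end{lemma}

\begin{proof}
For $K\subseteq\{1,\dots,m\}$, let $\pi_K$ be the projection onto $\{y ~|~ A_Ky=a_K,\ By=b\}$, provided that this affine space is nonempty. Inactive constraints do not affect the minimizer of a convex problem, so $\Pi_{\cP}(x)=\pi_{I(x)}(x)$ for all $x$. This proves the first assertion.

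If $x$ is irregular, then there are a set $K\ne I(x)$ and points $x^\nu\to x$ with $I(x^\nu)=K$. By continuity, $K\subsetneq I(x)$ and $\Pi_{\cP}(x)=\pi_K(x)$. For $i\in I(x)\setminus K$, the affine function $A_i\pi_K(\cdot)-a_i$ vanishes at $x$ but not at $x^\nu$. Its zero set is therefore a hyperplane through $x$. There are $m2^{m-1}$ pairs $(K,i)$ with $i\notin K$.
\end{proof}

\begin{lemma}
\label{lem:push}
If $x\in S_i$ and $\varepsilon>0$, then $\bar x:=x+\varepsilon A_i^\top$ has the same projection as $x$ and lies in the interior of $S_i$.
\end{lemma}

\begin{proof}
Let $y=\Pi_{\cP}(x)$ and $\zeta=\bar x-y=(x-y)+\varepsilon A_i^\top$. The point $y$ maximizes both $\ip{x-y}{\cdot}$ and $\ip{A_i^\top}{\cdot}$ over $\cP$. Hence $\Pi_{\cP}(\bar x)=y$, and the $i$th constraint is active on the whole face $E$ where $\ip{\zeta}{\cdot}$ is maximal. Take any $x'$ and put $y'=\Pi_{\cP}(x')$ and $y''=\Pi_E(y')$. Since $\|x'-y'-\zeta\|\le2\|x'-\bar x\|$, inequality \eqref{eq:hoffman} yields
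\[
    0\ge\ip{x'-y'}{y''-y'}\ge\big(c_H-2\|x'-\bar x\|\big)\|y''-y'\| .
\]
Thus $y'\in E$, and so $x'\in S_i$, whenever $\|x'-\bar x\|<c_H/2$.
\end{proof}

\section{Details of Theorem \ref{thm:one}}
\label{app:one}

\begin{proof}
For $\varepsilon>0$, let $x^\varepsilon=x+\varepsilon\sum_{i\in I(x)}A_i^\top$. We add the terms one at a time, ending with any chosen index. Lemma~\ref{lem:push} shows that $\Pi_{\cP}(x^\varepsilon)=\Pi_{\cP}(x)$ and that $x^\varepsilon$ is interior to $S_i$ for every $i\in I(x)$. The other constraints are inactive near $x^\varepsilon$. So $x^\varepsilon$ is regular, and the derivative of $\Pi_{\cP}$ there is $J(x)$. Letting $\varepsilon\downarrow0$ gives $J(x)\in\partial_B\Pi_{\cP}(x)$.

Now let $N=1$. In every layer, add the corresponding vector $x_j^\varepsilon-x_j$ to the bias $\beta_j$, and call the new parameter $\theta^\varepsilon$. By induction on $j$, the outputs $y_j$ are unchanged and the inputs of the projections become the regular points $x_j^\varepsilon$. The ordinary chain rule gives $\nabla\varphi(\theta^\varepsilon)=g(\theta)$. Since $\theta^\varepsilon\to\theta$, we obtain $g(\theta)\in\partial_B\varphi(\theta)$.
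\end{proof}

\section{Details of Theorem \ref{thm:main}}
\label{app:main}

\subsection{Supporting lemmas}

For $d\ge1$, with the convention $z_0=0$, define
\[
    Z:=\{z\in\R^d ~|~ z_{j-1}\le z_j\le2^j-1-z_{j-1},\ j=1,\dots,d\}
\]
and the linear function $\psi(z):=\sum_{j=1}^d(2^j-1)(z_j-z_{j-1})$. For $s\in\{0,\dots,2^d-1\}$, define $z(s)$ by
\begin{equation}
\label{eq:fold}
    z_d(s)=s,\qquad z_{j-1}(s)=\min\{z_j(s),\,2^j-1-z_j(s)\}.
\end{equation}

\begin{lemma}
\label{lem:cube}
On $Z$ we have $0\le z_j\le2^j-1$, and the two inequalities with index $j$ are never both active. The vertices of $Z$ are the points $z(s)$. They satisfy
\[
    \psi(z(s))=s^2,\qquad \|z(s')-z(s)\|_\infty=|s'-s| .
\]
If $s\bmod2^{j+1}$ is less than $2^j$, then it equals $z_j(s)$.
\end{lemma}

\begin{proof}
The bounds on $z_j$ follow by induction. They show that the upper and lower limits for $z_j$ differ by $2^j-1-2z_{j-1}\ge1$. As the system is triangular, a point of $Z$ is a vertex if and only if one inequality is active for each $j$. Such a point is integral and satisfies \eqref{eq:fold}. Conversely, \eqref{eq:fold} gives $z_j(s)\in\{0,\dots,2^j-1\}$ for all $j$, including $z_0(s)=0$, and so defines such a point.

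At a vertex, $(z_j-z_{j-1})(z_j+z_{j-1}-2^j+1)=0$, which means $z_j^2-z_{j-1}^2=(2^j-1)(z_j-z_{j-1})$. Summing over $j$ gives $\psi(z(s))=s^2$. The distance formula holds because each step of \eqref{eq:fold} is $1$-Lipschitz. Finally, \eqref{eq:fold} shows that $z_j(s)$ is congruent to $s$ or to $-1-s$ modulo $2^{j+1}$. Exactly one of these two residues is less than $2^j$, and $0\le z_j(s)<2^j$.
\end{proof}

The second lemma contains the form of the valuation property that we need.

\begin{lemma}
\label{lem:prism}
Let $v,e\in\R^n$ satisfy $\ip ve>0$, and put $\tau(x):=\ip ex/\|e\|^2$ and $R:=\|e\|^2/\ip ve$. Let $F\subset v^\perp$ be a nonempty polytope on which $|\tau|\le1/2$, and let $\cP=F+[0,1]e$. Given $x$ with $|\tau(x)|\le1/2$, let $y^*=\Pi_{F+\R e}(x)$ and $y^0=\Pi_F(x)$. Then $\tau(y^*)=\tau(x)$, the points $\Pi_{\cP}(x)$ and $\Pi_{\cP}(x+e)-e$ are $y^*$ and $y^0$ in some order, and $\Pi_{\cP}(x-Rv)=y^0$.
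\end{lemma}

\begin{proof}
The cylinder $F+\R e$ is invariant under translation along $e$, so $\tau(y^*)=\tau(x)$. Hence $y^*=f+\gamma e$ with $f\in F$ and $\gamma=\tau(x)-\tau(f)\in[-1,1]$. Note that $\Pi_{\cP}(x+e)-e=\Pi_{\cP-e}(x)$ and $\cP-e=F+[-1,0]e$.

Suppose that $\gamma\ge0$. Then $y^*\in\cP$, so $\Pi_{\cP}(x)=y^*$. For any $y\in\cP-e$, the segment from $y$ to $y^*$ lies in the cylinder and meets $v^\perp$, so it meets $F$. By convexity, no point of this segment is farther from $x$ than $y$ is. Since $F\subset\cP-e$, it follows that $\Pi_{\cP-e}(x)=y^0$. If $\gamma\le0$, the same argument applies with $\cP$ and $\cP-e$ exchanged.

For the last assertion, take $f'\in F$ and $\lambda\in[0,1]$. Then
\[
    \ip{x-Rv-y^0}{f'+\lambda e-y^0}=\ip{x-y^0}{f'-y^0}+\lambda\|e\|^2\big(\tau(x)-\tau(y^0)-1\big)\le0 . \qedhere
\]
\end{proof}

\subsection{The construction}
\label{app:construction}

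Let $q=2^k$, $Q=2q$, $d=3k+2$ and $n=d+3$. We write $\R^n=\R^3\times\R^d$ and identify $\R^3$ with $\R^3\times\{0\}$. The three vectors
\[
    u=(1,Q,Q^2),\qquad v=(Q,-1,0),\qquad \omega=u\times v=(Q^2,Q^3,-1-Q^2)
\]
are mutually orthogonal, and $\|\omega\|=\|u\|\|v\|\ge4\|v\|$. Set
\[
    \rho=\frac1{4nq},\qquad \delta=\frac1{36\cdot2^d\|u\|^2},\qquad e=\omega+\delta\rho\,v .
\]
Then $\ip ve>0$ and $Q^3\le\|e\|\le2\|\omega\|$. Let $\tau$ and $R$ be as in Lemma~\ref{lem:prism}. Define the linear maps
\[
    \Lambda z=\Big(z_k,\ \frac{z_{2k+1}-z_k}{Q},\ \frac{z_d-z_{2k+1}}{Q^2}\Big),\qquad \sigma(z)=\frac{\ip e{\Lambda z}}{\|\omega\|^2},
\]
\[
    Hz=\big(2\delta z_d\,u+\sigma(z)\,\omega,\ \delta\rho\,z\big)\in\R^3\times\R^d .
\]
By orthogonality,
\begin{equation}
\label{eq:H}
    \ip v{Hz}=0,\qquad \tau(Hz)=\tau(\Lambda z).
\end{equation}
Finally, let
\[
    F=HZ,\qquad \cP=F+[0,1]e,\qquad c=(0,-\nabla\psi/\rho)\in\R^3\times\R^d .
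\]

The next lemma is the main step. It says that every grid point, after the shift by $c$, projects onto the cylinder exactly at a vertex of $F$.

\begin{lemma}
\label{lem:read}
Let $\theta\in\{0,\dots,q-1\}^n$ and $s=\ip u\theta$. For all sufficiently small $\Delta\in\R^n$,
\[
    \Pi_{F+\R e}(\theta+c+\Delta)=Hz(s)+\tau(\Delta)e .
\]
\end{lemma}

\begin{proof}
We have $s=\theta_1+Q\theta_2+Q^2\theta_3<qQ^2=2^d$. Its residue modulo $2^{k+1}$ is $\theta_1<2^k$, and its residue modulo $2^{2k+2}$ is $\theta_1+Q\theta_2<2^{2k+1}$. Lemma~\ref{lem:cube} therefore gives $\Lambda z(s)=(\theta_1,\theta_2,\theta_3)$. Since $e\in\R^3$, it follows from \eqref{eq:H} that
\begin{equation}
\label{eq:height}
    \tau(Hz(s))=\tau(\theta+c).
\end{equation}

Let $Gz$ and $\omega'$ be the components of $Hz$ and $\omega$ orthogonal to $e$. As $u\perp e$, we can write
\[
    Gz=\delta(2z_d\,u+Wz),\qquad Wz=\big(\sigma(z)\omega'/\delta,\ \rho z\big).
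\]
We have $\|\omega'\|\le\|\omega-e\|=\delta\rho\|v\|$. Also $\|\Lambda z\|\le2\|z\|_\infty$, so $|\sigma(z)|\le4\|z\|_\infty/\|\omega\|\le\|z\|_\infty/\|v\|$. Consequently, for all $z\in\R^d$,
\[
    \|Wz\|\le\rho\sqrt n\,\|z\|_\infty,\qquad \|Gz\|\le3\delta\|u\|\,\|z\|_\infty,\qquad \ip c{Gz}=-\delta\psi(z).
\]
Let $z(s')$ be another vertex of $Z$ and put $\bar z=z(s')-z(s)$. We use Lemma~\ref{lem:cube} together with $\|\theta\|\le q\sqrt n$ and $\|z(s)\|_\infty\le2^d$ to obtain
\begin{align*}
    \ip{\theta+c-Gz(s)}{G\bar z}
    &=\delta\big(2s(s'-s)-s'^2+s^2\big)+\delta\ip\theta{W\bar z}-\ip{Gz(s)}{G\bar z}\\
    &\le-\delta(s'-s)^2+\delta\big(\rho nq+9\delta\|u\|^22^d\big)|s'-s|\\
    &=-\delta(s'-s)^2+\tfrac12\delta|s'-s|<0 .
\end{align*}
These finitely many strict inequalities persist for $x=\theta+c+\Delta$ with $\Delta$ small, so $\Pi_{GZ}(x)=Gz(s)$. The cylinder $F+\R e$ is the orthogonal sum of $GZ$ and $\R e$. Hence the projection of $x$ onto it is $Gz(s)+\tau(x)e$. By \eqref{eq:height}, this equals $Hz(s)+\tau(\Delta)e$.
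\end{proof}

\subsection{The proof of Theorem \ref{thm:main}}

\begin{proof}
Let $r=e/\|e\|$ and choose the samples
\[
    \xi^{(1)}=c,\quad \xi^{(2)}=c+e,\quad \xi^{(3)}=c-Rv,\qquad r^{(1)}=r^{(2)}=r,\quad r^{(3)}=-r .
\]

(i) For $y=(y',y'')\in\R^3\times\R^d$, put $z=y''/(\delta\rho)$ and $\lambda=\ip v{y'}/(\delta\rho\|v\|^2)$. We have $y=Hz+\lambda e$ if and only if
\[
    \ip u{y'}=2\delta\|u\|^2z_d,\qquad \ip\omega{y'}=\|\omega\|^2(\sigma(z)+\lambda).
\]
These are two independent linear equations in $y$, and $(z,\lambda)$ are linear coordinates on their solution space. Within this space, $\cP$ is given by
\[
    y''\in\delta\rho Z,\qquad 0\le\ip v{y'}\le\delta\rho\|v\|^2 .
\]
This makes $2d+2=6k+6$ inequalities. Those for $y''$ have $4d-2$ nonzero coefficients in total, all equal to $\pm1$, and the other two have the rows $\pm v$. Thus $\|A\|_1=4d-2+2(Q+1)=2^{k+2}+12k+8$. By Lemma~\ref{lem:cube}, at most one inequality is active for each of $z_1,\dots,z_d,\lambda$. The active inequalities are triangular in these coordinates, so the LICQ holds. The bound on the bit lengths follows from the explicit formulas.

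(ii) For $z\in Z$, each coordinate of $\Lambda z$ lies in $[0,q]$. By \eqref{eq:H}, $F\subset v^\perp$ and $|\tau|\le2q/Q^3<1/2$ on $F$. In the same way, $|\tau(\theta+c)|<1/2$ for all $\theta$ in a neighborhood of $[0,q]^n$. For such $\theta$, Lemma~\ref{lem:prism} with $x=\theta+c$ gives
\[
    3\varphi(\theta)=\ip r{y^*+y^0+e}-\ip r{y^0}=\ip r\theta+\|e\| .
\]

(iii) If $\theta\in\{0,\dots,q-1\}^n$, then $y^*=Hz(s)\in F$ by Lemma~\ref{lem:read}, and so $y^0=y^*$. By Lemma~\ref{lem:prism}, the three outputs are $Hz(s)$, $Hz(s)+e$ and $Hz(s)$. The polytope $\cP$ is an injective linear image of $Z\times[0,1]$, so these points are vertices of $\cP$. Hence $J(\xi^{(t)}+\theta)=0$ for $t=1,2,3$.

(iv) Near $[0,q]^n$, the loss of the first two samples is
\[
    \tfrac12\big(\ip r\theta+\ip r{\Pi_F(\theta+c)}+\|e\|\big).
\]
By the monotonicity of $\Pi_F$, its gradient has inner product at least $1/2$ with $r$ wherever it exists. The same is then true of every Clarke subgradient.
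\end{proof}

\section{Details of Theorem \ref{thm:dense}}
\label{app:dense}

\begin{proof}
Let $q=2^k$. Take $Z$, $H$, $F$, $e$, $c$ and $\tau$ from section~\ref{app:construction} with $2k+3$ in place of $k$. The dimension there is $n=6k+14$, and Lemma~\ref{lem:read} applies to $\{0,\dots,8q^2-1\}^n$. We append two coordinates, which $\tau$ ignores. Let $\varepsilon=1/(8q)$, let $\mathcal T\subset\R^2$ be the triangle with vertices $(\pm1,0)$ and $(0,\varepsilon)$, and define
\[
    \widehat{\cP}=\{(f+\lambda e,\eta) ~|~ f\in F,\ \eta\in\mathcal T,\ 0\le\lambda+\eta_2/\varepsilon\le1\}.
\]
Set $\hat c=(c+4q^2\mathbf 1,\,0,\,12q^2)$, $\cP'=\widehat{\cP}-\hat c$ and $r=(e,0,0)/\|e\|$. Then $\Pi_{\cP'}(x)=\Pi_{\widehat{\cP}}(x+\hat c)-\hat c$. In the coordinates $(z,\eta,\lambda+\eta_2/\varepsilon)$, the polytope $\widehat{\cP}$ is $Z\times\mathcal T\times[0,1]$. It has $12k+27$ inequalities and satisfies the LICQ.

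Fix $(w,\beta)$ as in the theorem and $\xi\in\{-3q,0,3q\}$. The entries of $x=\xi w+\beta$ are integers of absolute value less than $4q^2$. So Lemma~\ref{lem:read} applies to the first $n$ coordinates of $x+\hat c$. Its last two coordinates $(\alpha,\alpha')$ satisfy $q<\varepsilon\alpha'<2q$.

If $\xi=0$, then $|\alpha|\le q-1$ and
\[
    \ip{(\alpha,\alpha'-\varepsilon)}{(\pm1,-\varepsilon)}=\pm\alpha-\varepsilon\alpha'+\varepsilon^2<0 .
\]
Hence all points near $(\alpha,\alpha')$ project onto the vertex $\eta=(0,\varepsilon)$ of $\mathcal T$. If $\xi\ne0$, then $|\alpha|\ge2q+1$ because $w_{n'-1}\ne0$. For $\alpha>0$, the vector $(\alpha-1,\alpha')$ has negative inner product with both $(-2,0)$ and $(-1,\varepsilon)$, and the case $\alpha<0$ is symmetric. Hence all points near $(\alpha,\alpha')$ project onto the vertex $\eta=(\mathrm{sign}\,\alpha,0)$.

It follows that, for small $\Delta$, the projection of $x+\hat c+\Delta$ onto the larger set $(F+\R e)\times\mathcal T$ is
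\begin{equation}
\label{eq:dense}
    \big(Hz(s)+\tau(\Delta)e,\ \eta\big),
\end{equation}
where $s$ and $\eta$ do not depend on $\Delta$. This point lies in $\widehat{\cP}$, and so equals the projection onto $\widehat{\cP}$, if $\xi\ne0$ and $\tau(\Delta)\ge0$, or if $\xi=0$ and $\tau(\Delta)\le0$. For $\Delta=0$ it is a vertex of $\widehat{\cP}$. Therefore $g_1,g_2,g_3$ vanish at $(w,\beta)$.

Now perturb the parameters by a small $(\Delta w,\Delta\beta)$ with $\tau(\Delta\beta)\ne0$, so that $\Delta=\xi\Delta w+\Delta\beta$. Either $\tau(\Delta)<0$ for $\xi=0$, or $\tau(\Delta)>0$ for one of $\xi=\pm3q$. For this sample, \eqref{eq:dense} is the projection onto $\widehat{\cP}$ throughout a neighborhood of the perturbed parameter. Its loss thus has derivative $1$ when $\beta$ moves in the direction $r$. The other two losses are nondecreasing in this direction by monotonicity. So $\ip r{\nabla_\beta\varphi}\ge1/3$ almost everywhere near $(w,\beta)$, which proves the bound on $\partial_C\varphi(w,\beta)$.
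\end{proof}

\section{Details of Theorem \ref{thm:density}}
\label{app:density}

\begin{proof}
If $x_j^{(t)}$ is regular for $\cP_j$ for every layer $j$ and every sample $t$, then $g(\theta)=\nabla\varphi(\theta)$ by Lemma~\ref{lem:regular} and the chain rule. Fix $j$, $t$ and all parameters except $\beta_j$. As $\beta_j$ varies, $x_j^{(t)}$ runs through a translate $X$ of $\M^n$, where $n$ is the width of the layer. By a union bound over $j$ and $t$, it is enough to show that $X$ contains at most $\kappa_j|\M|^{n-1}$ irregular points. We drop the index $j$.

(a) A hyperplane meets each line in some fixed coordinate direction at most once, so it contains at most $|\M|^{n-1}$ points of $X$. Lemma~\ref{lem:regular} gives the claim.

For (b) and (c), we count the points of $X$ on the boundary of each $S_i$. We may assume that $A_i\ne0$, since otherwise this boundary is empty. A line with direction $A_i^\top$ contains at most one boundary point. Indeed, a boundary point belongs to the closed set $S_i$, and by Lemma~\ref{lem:push} all later points of the line are interior. It remains to count the lines with direction $A_i^\top$ that meet $X$.

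(b) Let $h>0$ be the common difference of $\M$. The first point $x$ of $X$ on such a line satisfies $x-hA_i^\top\notin X$. Since $A_i$ is integral, the $l$th coordinate of $x-hA_i^\top$ leaves its progression for at most $|A_{il}|$ values of $x_l$. Hence there are at most $\sum_l|A_{il}|\,|\M|^{n-1}$ lines. Summing over $i$ gives the claim.

(c) Here $A_i^\top$ is a coordinate direction, so there are exactly $|\M|^{n-1}$ lines for each $i$.
\end{proof}

\section{Details of Theorem \ref{thm:hard}}
\label{app:hard}

\subsection{Supporting lemmas}

For a cone $\cK$ given by homogeneous inequalities, the proof of Lemma~\ref{lem:regular} shows that $\Pi_{\cK}(x)=J_{\cK}(x)x$. The matrix $J_{\cK}(x)$ is unchanged when $x$ is multiplied by a positive number. We first place several cones in a single polytope.

\begin{lemma}
\label{lem:gadget}
From rational cones $\cK_t=\{y\in\R^n ~|~ C_ty\le0\}$, $t=1,\dots,N$, one can construct in NC a solved instance in $\R^n\times\R^N$ such that, for almost all $\theta=(x,x')$ near $0$,
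\begin{equation}
\label{eq:avg}
    \frac{\partial\varphi}{\partial\theta_1}(\theta)=\frac1N\sum_{t=1}^N\|J_{\cK_t}(x)e_1\|^2 .
\end{equation}
If each $C_t$ has linearly independent rows, then the LICQ holds at all outputs.
\end{lemma}

\begin{proof}
Let
\[
    \cP=\{(y,\eta)\in[-1,1]^n\times[0,1]^N ~|~ C_ty\le\eta_t\mathbf 1,\ t=1,\dots,N\}.
\]
Let $\eta^{(t)}$ have entry $0$ in position $t$ and entry $1$ elsewhere, and let $\xi^{(t)}=(0,3\eta^{(t)}-\mathbf 1)$. We claim that, for small $\theta=(x,x')$,
\[
    \Pi_{\cP}(\xi^{(t)}+\theta)=\big(\Pi_{\cK_t}(x),\eta^{(t)}\big).
\]
This point is feasible for small $x$. Choose a multiplier $\lambda\ge0$ for the projection of $x$ onto $\cK_t$ that is supported on linearly independent rows, so that $\|\lambda\|=O(\|x\|)$. Assign $\lambda$ to the block $C_ty\le\eta_t\mathbf 1$, assign $1-x'_t-\mathbf 1^\top\lambda$ to $\eta_t\ge0$, assign $1+x'_i$ to $\eta_i\le1$ for $i\ne t$, and assign zero to the other constraints. For small $\theta$, these multipliers are nonnegative and satisfy the Karush--Kuhn--Tucker conditions. This proves the claim.

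At $\theta=0$, the outputs are $(0,\eta^{(t)})$ and the multipliers are the explicit zeros and ones above. The active constraints are the block with index $t$ and one bound for each $\eta_i$, which gives the statement about the LICQ. Finally, $\varphi(\theta)=\frac1N\sum_t\ip{e_1}{\Pi_{\cK_t}(x)}$ near $0$. Since each $J_{\cK_t}(x)$ is an orthogonal projector, Lemma~\ref{lem:regular} yields \eqref{eq:avg}.
\end{proof}

Next, we encode the system $Mz\le h$ in a cone with independent constraints. Every solvable rational linear system has a solution of polynomial size \cite[Theorem 10.1]{schrijver1986}. Together with the Fredholm alternative and Farkas' lemma, this gives a number $\Gamma\ge2$, equal to $2$ raised to a fixed polynomial in the size of $(M,h)$, with two properties.
\begin{enumerate}
    \item[(F1)] For each set $K$ of rows, either $M_Kz^*=h_K$ for some $\|z^*\|\le\Gamma$, or $M^\top\lambda=0$ and $h^\top\lambda=1$ for some $\lambda$ supported on $K$ with $\|\lambda\|\le\Gamma$.
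    \item[(F2)] Either $Mz^*\le h$ for some $\|z^*\|\le\Gamma$, or $M^\top\lambda=0$ and $h^\top\lambda=-1$ for some $\lambda\ge0$ with $\|\lambda\|\le\Gamma$.
\end{enumerate}
For $\varepsilon>0$, introduce a scalar variable $\alpha$ and one variable $s_i$ for each row, and let
\begin{equation}
\label{eq:cone}
    \cK=\{(\alpha,z,s) ~|~ Mz-\varepsilon\alpha h-\varepsilon^2s\le0\}\subset\R^n .
\end{equation}
The variables $s$ make the rows of this system linearly independent.

\begin{lemma}
\label{lem:cone}
Let $x\in\R^n$ be a unit vector and let $J=J_{\cK}(x)$. If $Mz\le h$ is infeasible and $|x_1|>2\varepsilon\Gamma$, then $\|Je_1\|\le\varepsilon\Gamma$. If it is feasible and $x_1>2\varepsilon\Gamma$, then $\|Je_1\|\ge1-\varepsilon\Gamma$.
\end{lemma}

\begin{proof}
Let $y=(\alpha,z,s)=\Pi_{\cK}(x)=Jx$. Then $\|y\|\le1$, $\|x-y\|\le1$ and $\alpha=\ip{Je_1}x$. Apply (F1) to the active set. In the first case, $(1,\varepsilon z^*,0)$ lies in the range of $J$, so
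\begin{equation}
\label{eq:case1}
    \|Je_1-e_1\|\le\varepsilon\Gamma,\qquad |\alpha-x_1|\le\varepsilon\Gamma .
\end{equation}
In the second case, $(1,0,\varepsilon\lambda)$ is a linear combination of the active rows and lies in the kernel of $J$, so
\begin{equation}
\label{eq:case2}
    \|Je_1\|\le\varepsilon\Gamma,\qquad |\alpha|\le\varepsilon\Gamma .
\end{equation}

Suppose that the system is infeasible. Combining the inequalities in \eqref{eq:cone} with the weights $\lambda$ from (F2) gives $\alpha\le\varepsilon\lambda^\top s\le\varepsilon\Gamma$. Adding the two inequalities that come from $0\le z_1\le1$ gives $\alpha\ge-2\varepsilon\ge-\varepsilon\Gamma$. If $|x_1|>2\varepsilon\Gamma$, this rules out \eqref{eq:case1}, so \eqref{eq:case2} holds.

Suppose that the system is feasible, and take $z^*$ from (F2). Then $(1,\varepsilon z^*,0)$ lies in $\cK$, so its inner product with $x-y$ is nonpositive. Hence $\alpha\ge x_1-\varepsilon\Gamma$. If $x_1>2\varepsilon\Gamma$, this rules out \eqref{eq:case2}, so \eqref{eq:case1} holds.
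\end{proof}

Lemma~\ref{lem:cone} gives no information when $x_1$ is very small. We therefore use many orthogonal images of $\cK$, chosen so that every direction is exceptional for only a few of them.

\begin{lemma}
\label{lem:rotate}
For each $n\ge2$, one can construct in NC rational symmetric orthogonal matrices $O_1,\dots,O_{20n}$ and a number $\gamma=2^{-\mathrm{poly}(n)}\le1$ such that $\|O_je_1-e_1\|\le0.03$ for all $j$, and every unit vector $x$ satisfies $|(O_jx)_1|\ge\gamma$ for at least $18n$ indices $j$.
\end{lemma}

\begin{proof}
Let $\nu_j=j/(2000n)\le0.01$, let $p_j=(1,\nu_j,\dots,\nu_j^{n-1})$, and let $O_j=2p_jp_j^\top/\|p_j\|^2-I_n$. Then
\[
    \|O_je_1-e_1\|=2\,\mathrm{dist}(e_1,\R p_j)\le2\|p_j-e_1\|\le0.03 .
\]
The number $\|p_j\|^2(O_jx)_1$ is the value at $\nu=\nu_j$ of the polynomial
\[
    2\sum_{i=1}^nx_i\nu^{i-1}-x_1\sum_{i=1}^n\nu^{2i-2}.
\]
Its constant term is $x_1$, and for $x_1=0$ its coefficients are the numbers $2x_i$. So it is nonzero when $x\ne0$, and it has at most $2n-2$ roots. Therefore any $2n-1$ of the linear forms $x\mapsto(O_jx)_1$ contain a basis. Their coefficients have polynomial bit length, so by Cramer's rule the inverse of every such basis has norm at most $2^{\mathrm{poly}(n)}$. For a suitable fixed polynomial in the definition of $\gamma$, no $2n-1$ of the forms can all be smaller than $\gamma$ in absolute value at a unit vector. The construction uses only sums and products of polynomially many integers, so it is in NC.
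\end{proof}

\subsection{The proof of Theorem \ref{thm:hard}}

\begin{proof}
(i) Apply Lemma~\ref{lem:gadget} to $\cK_1=\{(\alpha,z) ~|~ Mz\le\alpha h\}$ and $\cK_2=-\cK_1$. On $\cK_1$ we have $0\le z\le\alpha\mathbf 1$, so each nonzero element has $\alpha>0$. If the system is infeasible, then both cones are $\{0\}$ and \eqref{eq:avg} vanishes. If it is feasible, fix a nonzero $y\in\cK_1$. Whenever $\ip xy\ne0$, one of the two projections $J_{\cK_t}(x)x$ is nonzero. Its first coordinate is then nonzero, so $J_{\cK_t}(x)e_1\ne0$. Thus \eqref{eq:avg} is positive almost everywhere. It takes finitely many values, so every Clarke subgradient at $0$ has a positive first coordinate.

(ii) Let $n$ be the dimension in \eqref{eq:cone}, take $O_j$ and $\gamma$ from Lemma~\ref{lem:rotate}, and set $\varepsilon=\gamma/(50\Gamma)$. Then $2\varepsilon\Gamma<\gamma$ and $\varepsilon\Gamma\le0.02$. Apply Lemma~\ref{lem:gadget} to the $N=40n$ cones $\pm O_j\cK$. Their rows are linearly independent, so the LICQ holds at the outputs.

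For a unit vector $x$, we have $J_{\pm O_j\cK}(x)=O_jJ_{\cK}(\pm O_jx)O_j$. Hence $\|J_{\pm O_j\cK}(x)e_1\|$ differs from $\|J_{\cK}(\pm O_jx)e_1\|$ by at most $0.03$. At least $90\%$ of the indices $j$ satisfy $|(O_jx)_1|\ge\gamma$. For each of them, Lemma~\ref{lem:cone} shows that $\|J_{\pm O_j\cK}(x)e_1\|$ is at most $0.05$ for both signs if the system is infeasible, and at least $0.95$ for one sign if it is feasible. All terms in \eqref{eq:avg} lie in $[0,1]$. So the average is at most $0.1+0.05^2<0.11$ in the infeasible case, and at least $0.45\cdot0.95^2>0.4$ in the feasible case. These bounds pass to $\partial_C\varphi(0)$.

Finally, if a vector lies within distance $1/8$ of $\partial_C\varphi(0)$, then its first coordinate exceeds $1/4$ exactly when the system is feasible.
\end{proof}

\end{document}
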